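# Learning Latent Variables When the Likelihood Is Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani and Hegde learn the low-rank part of a Gaussian precision matrix $S+L^*$, with $S$ known, by projected gradient descent on the negative log-likelihood. With fewer samples than variables this objective has no minimum, and a continuum of latent subspaces fit the data perfectly. We ask which subspace the algorithm selects, and whether its choice is any good.

For every $S\succ0$, almost every data set and almost every start, we prove that the iterates diverge like $\sqrt t$ along an explicit subspace. This subspace is exactly the Bayes estimator of uniformly random, infinitely strong latent directions. We compute its limiting accuracy at every strength. In the proportional regime it correlates with sufficiently strong latent directions once $n$ exceeds $(\operatorname{tr}S^{-1})^2/\operatorname{tr}S^{-2}$, and below this threshold no estimator does. On a path graph, the number of samples it needs does not grow with the dimension.

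## 1 Introduction

### 1.1 Setup

Let the columns of $X\in\mathbb R^{p\times n}$ be independent samples from $\mathcal N(0,(S+L^*)^{-1})$, and put $C=XX^T/n$. The matrix $S\succ0$ describes a known graphical model. The unknown matrix $L^*\succeq0$ has rank $r$. Soltani and Hegde [SH17a] estimate it through the problem

$$
\min_L\ F(L)=-\log\det(S+L)+\langle S+L,C\rangle\quad\text{s.t.}\quad \operatorname{rank}L\le r,\ \ L\succeq0, \tag{1}
$$

using a projected gradient method called EP-LVM. We keep their sign convention. It corresponds to conditioning on $r$ noisy linear functions of the variables; marginalizing hidden variables would give the opposite sign.

Their theory uses on the order of $pr$ samples. Their gene expression experiment, however, has $n=301$ and $p=1000$, and there problem (1) has no solution. Indeed, when $n\le p-r$, every $r$-dimensional subspace $V\subset\ker C$, with orthogonal projector $P_V$, satisfies

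$$F(\tau P_V)=-r\log\tau+O(1)\qquad(\tau\to\infty).$$

Most of these subspaces are unrelated to $L^*$. Yet every iteration of EP-LVM remains well defined. *What does the algorithm learn in this regime?*

### 1.2 Our contributions

**Implicit bias.** For almost every data set and start, the iterates with step size $\eta$ satisfy $L^t/\sqrt{2\eta t}\to P_{\widehat V}$. Here $\widehat V$ is a top $r$-dimensional eigenspace of the compression of $S^{-1}$ to $\ker C$. This holds at every condition number and without over-parametrizing the rank (Theorem 1).

**Exact optimality.** Suppose that the latent subspace is uniformly random and its strength is infinite. Then no estimator has a larger expected overlap with it than $\widehat V$, for any $S$ and any $n\le p-r$ (Theorem 2).

**A sharp threshold.** When $n/p$ converges, we find the limiting overlap at every strength. For strong latent variables it becomes positive at the information-theoretic threshold (Theorem 3).

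**Dimension-free recovery.** For an arbitrary fixed $L^*$, we bound the subspace error through the spectral decay of $S^{-1}$ (Theorem 4).

| Analysis of EP-LVM | Samples | Condition number of $S$ | Conclusion |
|---|---|---|---|
| [SH17a] | $n\gtrsim pr$ | below $1.08$ | linear convergence to a neighborhood of $L^*$ |
| This paper | $n\le p-r$ | arbitrary | divergence along $\widehat V$, which estimates $\operatorname{range}L^*$ |

The results concern the latent subspace. The algorithm does not estimate the eigenvalues of $L^*$ in this regime.

### 1.3 Techniques

The iteration has three time scales. Bounded eigenvalues move at a constant rate, large eigenvectors rotate into $\ker C$ at rate $t^{-1/2}$, and they rotate within $\ker C$ at rate $t^{-1}$.

The objective falls by only $O(\log t)$ in $t$ steps. We show that this forces each eigenvalue either to stay bounded or to grow like $\sqrt{2\eta t}$. A bounded eigenvalue traps the orbit near a family of saddle points, along which it may drift. An indefinite Lyapunov function, in the manner of Chetaev's instability theorem, shows that such orbits have measure zero. The remaining orbits perform gradient ascent in the time $\log t$ on a limiting problem. A second instability argument excludes its saddle points.

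For the statistical results, we compute the posterior distribution explicitly. Its mean projector is the gradient of a symmetric convex function, which orders its eigenvalues.

## 2 Relation to Prior Work

The sparse plus low-rank model is due to Chandrasekaran, Parrilo and Willsky [CPW12]. Non-convex methods for it are analyzed in [SH17a, SH17b, XMG17]. For general losses, Zhang, Bi and Lavaei [ZBL21] prove convergence of singular value projection when the restricted isometry constant is below $1/3$. These analyses rest on restricted strong convexity and do not describe diverging iterates. When $C\succ0$, whitening turns (1) into probabilistic minor component analysis, which has a closed-form solution [WA02].

Our question is modeled on the theorem of Soudry et al. [SHN+18] that gradient descent on separable logistic regression diverges along the maximum-margin direction. Non-convex extensions [LL20, JT20] identify, in general, a stationary point of a limiting problem. We obtain its global optimum. Implicit bias in matrix factorization has been studied mainly for quadratic losses [GWB+17, RC20, LLL21]. Saddle avoidance is known for finite saddle points [LPP+19], including with vanishing steps [PPW19]. We adapt the cone method behind such results to saddles at infinity. We know of no earlier determination of the direction of divergence for (1).

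When $S$ is a multiple of the identity, the model has negative covariance spikes. For $n/p\to\alpha<1$ these are below the detection threshold; see [OMH14]. That a known anisotropy can help was shown for additive signals by Leeb and Romanov [LR21]. Our Theorem 4 is in the spirit of benign overfitting in regression [BLLT20]. In Theorem 3 we read outliers off a limiting spectral measure, as in [Noi21].

## 3 Preliminaries

Put $B=S^{-1}$, with eigenvalues $b_1\ge\dots\ge b_p$. The extreme eigenvalues of $S$ are $S_1\ge S_p$. Unmarked matrix norms are Frobenius norms. A *plane* is an $r$-dimensional subspace, and we use the same letter for an orthonormal basis of it.

Let $\mathcal M$ be the connected analytic manifold of psd matrices of rank $r$. The projection $\mathcal P_r^+$ keeps the $r$ largest eigenvalues of a symmetric matrix if they are positive and sets the rest to zero. Ties are broken arbitrarily.

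**Definition 1 (Leading plane).** Let $K=\ker C$, and let $B_K$ be the compression of $B$ to $K$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. A *leading plane* $\widehat V$ is the span of orthonormal eigenvectors for $\mu_1,\dots,\mu_r$.

Equivalently, $\widehat V$ maximizes $\det(V^TBV)$ over planes $V\subset K$. Among the directions in which the data do not vary, it selects those in which the known model predicts the most variance.

**Definition 2 (Overlap).** Let $U=\operatorname{range}L^*$, and let $\Pi_V$ be the orthogonal projector onto $B^{1/2}V$. The *overlap* of $V$ is $q(V)=\frac1r\operatorname{tr}(\Pi_V\Pi_U)$.

This is the mean squared canonical correlation between $V^Tx$ and $U^Tx$ for $x\sim\mathcal N(0,B)$.

**Definition 3 (Random model).** In the *random model of strength* $\theta>0$, the plane $U$ is uniformly distributed and $L^*=\theta\,U(U^TBU)^{-1}U^T$. The covariance of the samples is then

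$$B^{1/2}(I-\beta\Pi_U)B^{1/2},\qquad \beta=\theta/(1+\theta).$$

We allow $\theta=\infty$, meaning $\beta=1$.

## 4 Algorithm and Analysis

We study the following iteration from [SH17a].

> **Algorithm 1 (EP-LVM).**
> **Input:** $S$, $C$, rank $r$, step size $\eta$, start $L^0$.
> **For** $t=0,1,\dots$: $\quad L^{t+1}=\mathcal P_r^+\big(L^t+\eta((S+L^t)^{-1}-C)\big)$.

Our first theorem identifies its limit. All proofs are in the appendix.

**Theorem 1 (Implicit bias of EP-LVM).** *Let $S\succ0$, $1\le n\le p-r$ and $0<\eta<S_p^2$. For almost every $X\in\mathbb R^{p\times n}$ and almost every $L^0\in\mathcal M$, there is a leading plane $\widehat V$ such that*

$$
\frac{L^t}{\sqrt{2\eta t}}\to P_{\widehat V},\qquad F(L^t)=F(0)-\frac r2\log(2\eta t)-\sum_{i\le r}\log\mu_i+o(1).
$$

The start $L^0=0$ used in [SH17a] is covered after an arbitrarily small random perturbation. Exceptions do exist. If $r=1$, $B=\operatorname{diag}(b_1,b_2)$ and $C=\operatorname{diag}(c,0)$ with $0<c<b_1-b_2$, the orbit of zero stays bounded. We do not know whether the exact zero start succeeds for almost every $X$.

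Next, we show that the selected plane is statistically the right one.

**Theorem 2 (Bayes optimality).** *Let $S\succ0$ and $1\le n\le p-r$. In the random model with $\theta=\infty$, every leading plane maximizes $\mathbb E[q(V)\mid X]$ over all planes $V\subset\mathbb R^p$. At finite $\theta$, no estimator has expected overlap larger than that of $\widehat V$ at $\theta=\infty$.*

In the random model $X$ has a density even when $\theta=\infty$. Thus randomly started EP-LVM computes this Bayes estimator with probability one.

To evaluate the overlap, fix $r$ and $\theta$, and let $n/p\to\alpha\in(0,1)$. Assume that the spectrum of $S$ stays in a compact subset of $(0,\infty)$, and that its empirical distribution converges to a law $\nu$ that is not a point mass. Define

$$
f(a)=\int\frac{d\nu(s)}{s+a},\qquad \varphi(a)=\frac1{f(a)}-\frac1{f(0)},\qquad \alpha_c=\lim\frac{(\operatorname{tr}B)^2}{p\operatorname{tr}B^2}<1.
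$$

By Cauchy–Schwarz, $\varphi''<0$. The derivative $\varphi'$ decreases from $1/\alpha_c$ to $1$, and $a/\varphi(a)$ increases from $\alpha_c$ to $1$. For $\alpha>\alpha_c$, define $a_0>0$ and $\beta_c<1$ by

$$\alpha\varphi'(a_0)=1,\qquad \beta_c=\frac{a_0}{\alpha\varphi(a_0)}.$$

If also $\beta>\beta_c$, let $a_*>a_0$ solve $a_*=\alpha\beta\varphi(a_*)$, and set

$$
q_*(\alpha,\beta)=\Big(1-\frac{f(a_*)}{f(0)}\Big)\,\frac{1-\alpha\varphi'(a_*)}{1-\alpha\beta\varphi'(a_*)}>0. \tag{2}
$$

In all other cases set $q_*(\alpha,\beta)=0$.

**Theorem 3 (Sharp threshold).** *In the random model, $q(\widehat V)\to q_*(\alpha,\beta)$ in probability. Every estimator $V$ satisfies $\limsup\mathbb E\,q(V)\le q_*(\alpha,1)$.*

Since $q_*(\alpha,\beta)\to q_*(\alpha,1)$ as $\theta\to\infty$, the limit of EP-LVM is asymptotically optimal for strong latent variables at every sampling ratio $\alpha<1$.

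Our last theorem needs no prior on $L^*$ and allows $n\ll p$.

**Theorem 4 (Dimension-free error).** *Let $r\le n\le p/3$, let $L^*\succeq0$ have rank $r$, and let $\theta$ be the least nonzero eigenvalue of $BL^*$. Put $m=\lfloor n/2\rfloor$, $\lambda=b_{3n}$ and*

$$
R_n=\frac1\lambda\Big(b_{m+1}+\frac1n\sum_{i>m}b_i\Big),\qquad \tau_n=\lambda\big\|\Pi_U(B+\lambda I)^{-1}\Pi_U\big\|_2 .
$$

*For absolute constants $c_1,c_2>0$, with probability at least $1-c_1e^{-c_2n}$,*

$$\|\Pi_{\widehat V}-\Pi_U\|_2^2\le c_1R_n\Big(\frac1{1+\theta}+\tau_n\Big).$$

**Sample complexity.** Theorem 3 replaces the dimension $p$ by $(\operatorname{tr}B)^2/\operatorname{tr}B^2$. The conditioning assumption of [SH17a] forces this quantity above $0.998p$, so the effect is essentially invisible there. It is the ill-conditioning of $S$ that makes learning from $n<p$ samples possible.

**Time complexity.** The range of $L^t$ approaches $\widehat V$ on the slow clock $\log t$. It is therefore better to compute $\widehat V$ directly from Definition 1, in $O(p^3)$ time. This is the order of a single EP-LVM iteration.

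## 5 Examples

We evaluate the theorems on two sparse graphs. The values are calculated, not simulated.

**Autoregressive chain.** Let $S$ be the tridiagonal precision matrix of a stationary chain with neighbor correlation $\varrho\in(0,1)$. After rescaling, $f(a)=((\varrho+\varrho^{-1}+a)^2-4)^{-1/2}$. Hence

$$
\alpha_c=\frac{1-\varrho^2}{1+\varrho^2},\qquad q_*(\alpha,1)=\frac{2(\alpha-\alpha_c)}{2(\alpha-\alpha_c)+\alpha_c(1-\alpha^2)}\quad(\alpha>\alpha_c).
$$

For $\varrho=0.9$ the threshold is about $0.105p$ samples. At $n=0.3p$ the overlap at infinite strength is about $0.80$. A uniformly random plane in $K$ also fits the data perfectly, but its overlap tends to zero.

**Path Laplacian.** Let $S$ be tridiagonal with entries $(-1,2,-1)$. Then $b_i\asymp p^2/i^2$, so $R_n=O(1)$. In the random model with fixed $r$, write $U$ as the range of a standard Gaussian matrix $Z$. Then

$$\tau_n\le\frac{\lambda\,\|Z^TB(B+\lambda I)^{-1}Z\|_2}{\lambda_{\min}(Z^TBZ)}=O_P(1/n).$$

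The squared subspace error is therefore $O_P(1/\theta+1/n)$, uniformly in $p$.

## 6 Appendix

Write

$$\Sigma_L=(S+L)^{-1},\qquad G_L=\Sigma_L-C,\qquad g(L)=L+\eta G_L,\qquad T=\mathcal P_r^+\circ g.$$

Let $P_L$ project onto the range of $L$, and let $L^+$ be the pseudoinverse. The projection onto the tangent space of $\mathcal M$ at $L$ is $\mathcal T_LE=P_LE+EP_L-P_LEP_L$.

Along an orbit, a subscript $t$ means evaluation at $L^t$. The eigenvalues of $L^t$ are $l_1(t)\ge\dots\ge l_r(t)$. We put

$$\Delta_t=L^{t+1}-L^t,\qquad d_t=\|\Delta_t\|,\qquad N_t=g(L^t)-L^{t+1}=\eta G_t-\Delta_t.$$

Lemmas 1–4 assume the hypotheses of Theorem 1 and hold for every fixed $X\ne0$. Constants may depend on $S,C,\eta,r$ and, for statements about one orbit, on its start.

**Lemma 1.** *Every orbit satisfies, for $t\ge1$,*

$$l_r(t)\ge\eta/S_1,\qquad l_1(t)^2\le l_1(0)^2+2\eta t, \tag{3}$$

$$F(L^t)-F(L^{t+1})\ge c\,d_t^2,\qquad \textstyle\sum_{s\le t}d_s^2=O(\log(2t)), \tag{4}$$

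$$\|G_tP_t\|=O(d_{t-1}), \tag{5}$$

$$l_i(t+1)\ge l_i(t)+\frac{\eta}{l_i(t)}-c_1\Big(\frac1{l_i(t)^2}+d_{t-1}^2\Big). \tag{6}$$

*Proof.* We have $(S_1I+L)^{-1}\preceq\Sigma_L\preceq(S_pI+L)^{-1}$. The function $x\mapsto x+\eta/(s+x)$ is increasing on $[0,\infty)$ for $s\ge S_p$.

Hence the compression of $g(L)$ to $K$ is at least $(\eta/S_1)I$. As $\dim K\ge r$, the first bound in (3) follows. Also $l_1(t+1)\le l_1(t)+\eta/(S_p+l_1(t))$. Squaring and using $\eta<S_p^2$ gives $l_1(t+1)^2\le l_1(t)^2+2\eta$.

The projection is a nearest point, so $\|\Delta_t-\eta G_t\|\le\|\eta G_t\|$. Thus $\langle G_t,\Delta_t\rangle\ge d_t^2/(2\eta)$. Since $\nabla F=-G$ is $S_p^{-2}$-Lipschitz on the psd cone, descent holds with $c=(\eta^{-1}-S_p^{-2})/2$. By (3), $F(L^t)\ge-O(\log(2t))$. This proves (4).

We have $N_{t-1}P_t=0$ and $\|G_t-G_{t-1}\|=O(d_{t-1})$, which gives (5).

Let $U_i$ hold the top $i$ eigenvectors of $L^t$. Since $\Sigma_LL=I-\Sigma_LS$ is bounded, $\|\Sigma_tU_i\|=O(1/l_i)$. By (5),

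$$\|U_i^TCU_i\|_2\le\|C^+\|_2\|CU_i\|^2=O(l_i^{-2}+d_{t-1}^2).$$

Compressing $g(L^t)$ to $U_i$ gives $l_i(t+1)\ge l_i+\eta/(S_1+l_i)-\eta\|U_i^TCU_i\|_2$, and (6) follows. ∎

We also use whitened coordinates. Let $\tilde C=S^{1/2}CS^{1/2}$, and let $B^{1/2}L^tB^{1/2}=\sum_{i\le r}\omega_iw_iw_i^T$ be an ordered eigendecomposition. Then $\omega_i\asymp l_i$. From (5) and the definition of $F$,

$$
\Big\|\tilde Cw_i-\frac{w_i}{1+\omega_i}\Big\|=O(d_{t-1}),\qquad F(L^t)-F(0)=\sum_{i\le r}\big[\omega_i\,w_i^T\tilde Cw_i-\log(1+\omega_i)\big]. \tag{7}
$$

**Lemma 2 (Dichotomy).** *For every orbit there is $j\in\{0,\dots,r\}$ such that $l_i(t)\sim\sqrt{2\eta t}$ for $i\le j$ and $l_i(t)$ is bounded for $i>j$. If $j<r$, then $d_t\to0$.*

*Proof.* Put $\Lambda=2c_1/\eta$. While $l_i\ge\Lambda$, its increment is at least $\eta/(2l_i)-c_1d_{t-1}^2$. Let $j$ be the number of indices for which $l_i(t)\ge\Lambda$ for all large $t$.

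For $i\le j$, summing and using (3) and (4) gives $l_i(t)\gtrsim\sqrt t$. Summing (6) again gives $l_i(t)\ge\sqrt{2\eta t}-O(\log t)$. With (3), this proves the asymptotics.

Now let $j<r$. An *excursion* is a maximal interval $[t_0,t_1)$ on which $l_{j+1}\ge\Lambda$. Every excursion ends. Let $h$ be the maximum of $l_{j+1}$ on it, and let $D=c_1\sum_{t_0\le t<t_1}d_{t-1}^2$. Summing increments from the time of the maximum, and then from $t_0$, gives

$$h\le\Lambda+D,\qquad t_1-t_0\le2D(\Lambda+D)/\eta. \tag{8}$$

By (4), an excursion that starts before time $t$ ends by time $O(t)$. All such excursions therefore have total length $O(\log^2t)$. So for large $m$ we can choose $t_m\in[m^4,(m+1)^4)$ with

$$l_{j+1}(t_m)<\Lambda,\qquad d_{t_m-1}^2=O(m^{-3}\log m).$$

Apply (7) at time $t_m$. For $i\le j$ we have $\omega_i\asymp m^2$, so

$$\omega_i\,w_i^T\tilde Cw_i\le\omega_i\|\tilde C^+\|_2\|\tilde Cw_i\|^2\to0.$$

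For $i>j$, the $i$th summand in (7) is within $o(1)$ of $1-x+\log x$ for some nonzero eigenvalue $x$ of $\tilde C$. Hence

$$F(L^{t_m})=v_m-\sum_{i\le j}\log(1+\omega_i(t_m))+o(1),$$

where $v_m$ belongs to a fixed finite set.

By (4) and Cauchy–Schwarz, $\|L^{t_{m+1}}-L^{t_m}\|=O(\sqrt{m^3\log m})=o(m^2)$. The sum of logarithms thus changes by $o(1)$ from $t_m$ to $t_{m+1}$. As $F$ does not increase, $v_{m+1}\le v_m+o(1)$, and so $v_m$ is eventually constant.

It follows that $\sum_{t_m\le t<t_{m+1}}d_t^2\to0$. In particular $d_t\to0$. A late excursion involves at most three of these intervals, so its $D$ tends to zero. By (8), $l_{j+1}$ is bounded. ∎

**Lemma 3 (Bounded eigenvalues are exceptional).** *There is a null subset of $\mathcal M$ that every orbit with $j<r$ enters.*

*Proof.* Define self-adjoint operators on symmetric matrices, writing $\bar\xi=\mathcal T_L\xi$:

$$
\mathcal H_L\xi=\eta\,\mathcal T_L\big(\Sigma_L\bar\xi\Sigma_L-G_L\bar\xi L^+-L^+\bar\xi G_L\big),\qquad \mathcal A_L\xi=\xi-\eta\,\mathcal T_L(\Sigma_L\bar\xi\Sigma_L).
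$$

We have $c_0I\preceq\mathcal A_L\preceq I$, where $c_0=1-\eta/S_p^2>0$. On $\{L\in\mathcal M:l_r\ge\eta/S_1\}$, the maps $P_L$, $L^+$ and $\Sigma_L$ are bounded, together with their first two derivatives.

*Step 1: a spectral gap.* Take an orbit with $j<r$, and a subsequence along which $\mathcal H_t$, $(L^t)^+$, the $w_i$ and the numbers $1/(1+\omega_i)$ converge. By (7), the limits $w_i$ are eigenvectors of $\tilde C$, with eigenvalues $x_i=\lim1/(1+\omega_i)\in[0,1)$. Complete them to an eigenbasis with eigenvalues $x_1,\dots,x_p$.

In this basis, $S^{1/2}\Sigma_tS^{1/2}$ tends to $\operatorname{diag}(x_1,\dots,x_r,1,\dots,1)$. The leading $r\times r$ block of $S^{1/2}(L^t)^+S^{1/2}$ tends to $\operatorname{diag}(x_i/(1-x_i))$. For tangent $\xi$ put $\zeta=B^{1/2}\xi B^{1/2}$, whose lower right block vanishes. The limiting form is

$$
\eta^{-1}\langle\xi,\mathcal H\xi\rangle=\sum_{i,k\le r}x_ix_k\zeta_{ik}^2+2\sum_{i\le r<k}\frac{x_i(x_k-x_i)}{1-x_i}\,\zeta_{ik}^2 .
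$$

Here $x_r>0$ because $l_r$ is bounded. Since $\dim K\ge r$, some $k>r$ has $x_k=0$. So one coefficient is negative.

All coefficients lie in a finite set, and $\|\zeta\|\asymp\|\xi\|$. Hence there is $\gamma>0$, independent of the orbit, such that every negative eigenvalue of every such limit is at most $-2\gamma$.

We will choose small constants $\sigma<\gamma$, then $\rho$, then $\epsilon\le\rho$. Let $\mathcal Z$ be the set of starts of orbits that satisfy the following at all times:

- $l_r\ge\eta/S_1$ and $d_t\le\epsilon$;
- $\mathcal H_t$ has an eigenvalue at most $-\gamma$, and none in $(-\gamma,-\sigma/2)$.

Every orbit with $j<r$ enters $\mathcal Z$.

*Step 2: comparing two orbits.* Take two such orbits. Let $\delta=\tilde L^t-L^t$, $\delta'=\tilde L^{t+1}-L^{t+1}$ and $e=\delta'-\delta$. Suppose $\|\delta\|\le\rho$. Both orbits satisfy $\mathcal T_{t+1}N_t=0$. To subtract these equations, use

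$$
\begin{aligned}
(\tilde{\mathcal T}_{t+1}-\mathcal T_{t+1})N_t&=N_t\delta'(L^{t+1})^++(L^{t+1})^+\delta'N_t+O(\|\delta'\|^2),\\
\tilde N_t-N_t&=-\eta\Sigma_t\delta\Sigma_t-e+O(\|\delta\|^2).
\end{aligned}
$$

We have $N_t=\eta G_t+O(\epsilon)$, and $\delta,\delta'$ are tangent at $L^t$ up to relative error $O(\rho)$. This yields $\mathcal A_te=-\mathcal H_t\delta'+O(\rho)(\|\delta\|+\|\delta'\|)$. For small $\rho$ it follows that $\|\delta\|=O(\|\delta'\|)$, and hence

$$\mathcal A_te=-\mathcal H_t\delta'+O(\rho)\|\delta'\|. \tag{9}$$

The projection keeps the largest eigenvalues, so $N_t\preceq l_r(t+1)I$. Thus $2\operatorname{tr}(N_t\xi(L^{t+1})^+\xi)\le\|\xi\|^2$ for $\xi$ tangent at $L^{t+1}$. This gives $\mathcal A_t+\mathcal H_t\succeq-O(\epsilon)I$.

Define $W_t=-\langle\delta,\mathcal H_t\delta\rangle-\sigma\|\delta\|^2$. By (9),

$$
\begin{aligned}
W_{t+1}-W_t&\ge\langle e,(2\mathcal A_t+\mathcal H_t)e\rangle-2\sigma\|e\|\|\delta'\|-O(\rho)\|\delta'\|^2\\
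&\ge c_0\|e\|^2-2\sigma\|e\|\|\delta'\|-O(\rho)\|\delta'\|^2 .
\end{aligned} \tag{10}
$$

*Step 3: instability.* Suppose $W_t>0$. Every eigenvalue $x$ of $\mathcal H_t$ satisfies $-x\le\sigma/2+x^2/\gamma$. So $\|\mathcal H_t\delta\|^2\ge\gamma\sigma\|\delta\|^2/2$.

On the other hand, (9) gives $\|\mathcal H_t\delta\|\le O(\|e\|)+O(\rho)\|\delta'\|$. For $\rho$ small compared with $\sigma$, we obtain

$$\|e\|\ge c\sqrt\sigma\,\|\delta'\|,$$

with $c$ independent of $\sigma$.

Choose $\sigma$, and then $\rho$, small enough. By (10), $W_{t+1}-W_t\ge c'\sigma\|\delta'\|^2\ge c''\sigma W_t$. Also $\|\delta'\|\le2\epsilon/(c\sqrt\sigma)\le\rho$ if $\epsilon$ is small enough. By induction, $W_t$ grows geometrically while $\|\delta\|\le\rho$. This is impossible.

Consequently, no two points of $\mathcal Z$ within distance $\rho$ have $W_0>0$. At each point of $\mathcal Z$, this excludes a nonempty open cone of tangent directions. So $\mathcal Z$ contains no density point of itself, and it is null by the Lebesgue density theorem. ∎

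**Lemma 4 (Motion at infinity).** *If $j=r$, then $\langle C,L^t\rangle\to0$ and $L^t/\sqrt{2\eta t}\to P_V$ for a $B_K$-invariant plane $V\subset K$. There is a null subset of $\mathcal M$ that the orbit enters whenever $V$ is not leading.*

*Proof. Step 1: rescaling.* Put $\epsilon=\epsilon_t=(2\eta t)^{-1/2}$ and $M_t=\epsilon_tL^t$. The nonzero eigenvalues of $M_t$ tend to $1$, so we work in a compact subset of $\mathcal M$. For $M=YY^T$ with $Y\in\mathbb R^{p\times r}$, define

$$\Psi(M)=\log\det(Y^TBY)-\tfrac12\|M\|^2 .$$

The matrix $\Sigma=\Sigma_{M/\epsilon}=B-BY(\epsilon I+Y^TBY)^{-1}Y^TB$ is analytic in $(M,\epsilon)$ near $\epsilon=0$. Its tangent part is $\mathcal T_M\Sigma=\epsilon\operatorname{grad}\log\det(\epsilon I+Y^TBY)$. The update is

$$M'=(1+2\eta\epsilon^2)^{-1/2}\,\mathcal P_r^+\big(M+\eta\epsilon(\Sigma-C)\big).$$

For small $E$, the analytic function $\mathcal P_r^+(M+E)-M-\mathcal T_ME$ vanishes to second order at $E=0$. It also vanishes whenever $EP_M=0$. It is therefore $O(\|E\|\|EP_M\|)$, and

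$$M'=M-\eta\epsilon\,\mathcal T_MC+\eta\epsilon^2\operatorname{grad}\Psi(M)+\epsilon^2R(M,\epsilon), \tag{11}$$

where $R$ is analytic and $R=O(\epsilon+\|CP_M\|)$.

Put $y=P_KMP_K$ and $z=(I-P_K)M$, so that $M=y+z+P_Kz^T$. Let $h=\langle C,M\rangle$. Then $h\asymp\|z\|^2\asymp\|CP_M\|^2\asymp\|\mathcal T_MC\|^2$. By (11),

$$h'=h-\eta\epsilon\|\mathcal T_MC\|^2+O(\epsilon^2\sqrt h+\epsilon^3)\le(1-c\epsilon)h+O(\epsilon^3).$$

Induction gives $h_t=O(\epsilon_t^2)$. Hence $z_t=O(\epsilon_t)$ and $\langle C,L^t\rangle\to0$.

Let $\mathcal M_K=\{M\in\mathcal M:z=0\}$, and let $\nabla\Psi$ be the gradient on this submanifold. The matrix $J=(M+I-P_M)^{-1}$ is positive definite, and $(I-P_K)P_M=zJ$. For small $z$, equation (11) splits as

$$
\begin{aligned}
z'&=z-\eta\epsilon\,CzJ+\epsilon[z^2]+\epsilon^2[1],\\
y'&=y+\tfrac1{2t}\nabla\Psi(y)+\epsilon[z^2]+\epsilon^2[z]+\epsilon^3[1].
\end{aligned} \tag{12}
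$$

Here $[z^k]$ denotes a form of degree $k$ in $z$ whose coefficients are smooth in $(M,\epsilon)$. We used Hadamard's lemma to write smooth functions vanishing on $\mathcal M_K$ as $[z]$.

*Step 2: convergence.* We use the Łojasiewicz argument, as in [AMA05]. Put $u_t=\|\nabla\Psi(y_t)\|$. By (12), $y_{t+1}=y_t+\nabla\Psi(y_t)/(2t)+O(t^{-3/2})$. Thus

$$\Psi(y_{t+1})-\Psi(y_t)\ge u_t^2/(4t)-O(t^{-2}),$$

and $\Psi(y_t)$ has a limit $\Psi_\infty$. For large $t$, the quantity $e_t=\Psi_\infty-\Psi(y_t)+t^{-1/2}$ decreases to zero, with

$$e_t-e_{t+1}\ge(u_t+t^{-1/4})^2/(8t).$$

The Łojasiewicz inequality for analytic functions and compactness give $\kappa\in[1/2,1)$ with $|\Psi(y_t)-\Psi_\infty|^\kappa=O(u_t)$. So $e_t^\kappa=O(u_t+t^{-1/4})$. By concavity,

$$e_t^{1-\kappa}-e_{t+1}^{1-\kappa}\ge c\,u_t/t.$$

Therefore $\sum u_t/t<\infty$, and $y_t$ converges to a critical point. This point is a projector $P_V$. On projectors $\Psi=\log\det(V^TBV)-r/2$, so criticality makes $V$ invariant under $B_K$.

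*Step 3: non-leading limits.* If $V$ is not leading, $B_K$ has eigenvectors $v\in V$ and $v'\perp V$ with eigenvalues $\mu<\mu'$. Rotating $v$ towards $v'$ by an angle $\phi$ changes $\Psi$ by $\log(\cos^2\phi+(\mu'/\mu)\sin^2\phi)$. So the Hessian $H$ of $\Psi$ on $\mathcal M_K$ at $P_V$ has a positive eigenvalue.

Extend $H$ by zero to all symmetric matrices. Let $E_+$ be its positive eigenspace and $\gamma$ its least positive eigenvalue. Choose a neighborhood $\mathcal O\subset\mathcal M$ of $P_V$ on which

$$\|\nabla\Psi(\tilde y)-\nabla\Psi(y)-H(\tilde y-y)\|\le\tfrac{\gamma}{10}\|\tilde y-y\|.$$

Fix an integer $A$ and a time $t_0$ that is large in terms of $A$. Consider two orbits with $M_t\in\mathcal O$ and $\|z_t\|\le A\epsilon_t$ for all $t\ge t_0$. Let $a$ and $b$ be the norms of the components of $\tilde y-y$ in $E_+$ and $E_+^\perp$, and let $w=\|\tilde z-z\|$.

Since $C$ is positive definite on $K^\perp$, subtracting (12) gives

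$$
a'\ge\Big(1+\frac\gamma{2t}\Big)a-\frac{\mathcal E}{2t},\qquad b'\le b+\frac{\mathcal E}{2t},\qquad w'\le(1-c\epsilon)w+\frac{c_A}{2t}(a+b+w),
$$

where $\mathcal E=(\gamma/10+c_A\epsilon)(a+b)+c_Aw$.

Put $\sigma=\min\{1,\gamma/(10c_A)\}$ and $D=a-b-\sigma w$. Suppose $D>0$, so that $b\le a$. The gain $\sigma c\epsilon w$ absorbs all terms of order $w/t$, and

$$D'\ge D+\frac{\gamma a}{2t}\big(1-0.4-0.2-o(1)\big)\ge\Big(1+\frac\gamma{8t}\Big)D.$$

Then $D$ would be unbounded, which is impossible. So $D\le0$ at time $t_0$ for every such pair.

For small $\mathcal O$, this again excludes an open cone of tangent directions at each point. The admissible values of $M_{t_0}$ thus form a null set. Countably many triples $(\mathcal O,A,t_0)$ cover all orbits with a non-leading limit. ∎

It remains to pull these null sets back to time zero. This needs an argument, because $T$ need not be invertible or continuous.

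**Lemma 5.** *For almost every $X$, the preimage under $T$ of every null subset of $\mathcal M$ is null.*

*Proof.* Let $\mathcal D\subset\mathcal M\times\mathbb R^{p\times n}$ be the closed semialgebraic set where the $r$th and $(r+1)$th eigenvalues of $g(L)$ coincide. We claim that $\mathcal D$ has codimension at least two.

Let $\lambda$ be the common eigenvalue and $E$ its eigenspace. Partition $\mathcal D$ into finitely many manifolds on which $\dim E$ is constant. Along any of them, the first variation of $g$ compresses to a scalar matrix on $E$.

For $0\ne w\in E$, the space $\mathcal S_w=\{vw^T+wv^T:v\in E\}$ has dimension at least two and contains no nonzero scalar matrix. So the codimension is at least two wherever the compressed variations of $g$ include some $\mathcal S_w$. There are three cases.

*(a) Some $e\in E$ has $Ce\ne0$.* The variations $\delta X=ve^TX$ produce $\mathcal S_w$ with $w=P_ECe\ne0$.

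*(b) $CE=0$ and $LE\ne0$.* Then $\eta\Sigma_LP_E=(\lambda I-L)P_E$. Let $H$ be a symmetric matrix supported on $E$ and orthogonal to all variations $\xi-\eta\Sigma_L\xi\Sigma_L$ with $\xi$ tangent. If $Lu=lu$ with $l>0$, then

$$Hu=\eta\Sigma_LH\Sigma_Lu=(\lambda-l)\Sigma_LHu.$$

As $\lambda$ is the $(r+1)$th eigenvalue of $g(L)$, we have $\lambda\le\eta/S_p$. So $(\lambda-l)\Sigma_L\prec I$, and $Hu=0$. By duality, the compressed variations include $\mathcal S_w$ for $w=P_Eu$, which is nonzero for some such $u$.

*(c) $CE=LE=0$.* Then $E$ lies in $E'=K\cap\ker(B-bI)$, where $b=\lambda/\eta$. Since $B-\Sigma_L\preceq BLB$, the compression of $g(L)-\lambda I$ to $E'$ dominates that of $(1-\eta b^2)L$.

Fewer than $r$ eigenvalues of $g(L)$ exceed $\lambda$. So the compression of $L$ to $E'$ has rank $k\le r-1$. Also $k\le\dim E'-2$, because $LE=0$. For fixed $X$ and each of the finitely many $b$, this condition on $L$ has codimension $(r-k)(\dim E'-k)\ge2$.

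The claim follows. The complement of $\mathcal D$ is therefore connected, and $T$ is analytic on it.

Take $X=0$, and let $L$ be a large multiple of a projector commuting with $S$. The derivative of $T$ in $L$ is then close to $\mathcal A_L$, and so is invertible. By analyticity, it is invertible outside a closed null set. By Fubini's theorem, for almost every $X$ the map $T$ is a local diffeomorphism outside a closed null subset of $\mathcal M$. The lemma follows. ∎

**Proof of Theorem 1.** By Lemmas 3–5, for almost every $X$ and $L^0$ we have $j=r$, and the limit plane is leading. Then $\omega_i\sim\sqrt{2\eta t}\,\mu_i$ and $\langle C,L^t\rangle\to0$. The expansion of $F$ follows from (7). ∎

The statistical proofs use four known results.

**Fact 1** [Chi90]. If $A$ is an isomorphism between $k$-dimensional Euclidean spaces, the image under $A$ of a uniform plane has density proportional to $\det\big((A^{-1}Y)^T(A^{-1}Y)\big)^{-k/2}$ at the plane with orthonormal basis $Y$.

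**Fact 2** [RM11]. Let $n/p\to\alpha\in(0,1)$. Let $\Omega\succeq0$ have bounded nullity, with its nonzero eigenvalues in a fixed compact subset of $(0,\infty)$. Let $Q$ project onto the orthogonal complement of $n$ independent $\mathcal N(0,\Omega)$ vectors, and let $\gamma>0$ solve $\operatorname{tr}(I+\gamma\Omega)^{-1}=p-n$. Then $u^T\big(Q-(I+\gamma\Omega)^{-1}\big)v\to0$ in probability for bounded deterministic vectors $u,v$.

This is the resolvent equivalent of [RM11] with the spectral parameter sent to zero. The passage is uniform because the least nonzero sample eigenvalue stays bounded below.

**Fact 3** [Gor88]. If a closed subset of the unit sphere has Gaussian width at most $(1-\delta)\sqrt n$ for a fixed $\delta>0$, then the kernel of an $n\times p$ standard Gaussian matrix misses it with probability tending to one.

**Fact 4** [HMT11, Section 10]. For $n$ independent $\mathcal N(0,\Sigma)$ samples and $m=\lfloor n/2\rfloor$, with probability at least $1-c_1e^{-c_2n}$,

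$$\|P_K\Sigma P_K\|_2\le c_1\Big(\lambda_{m+1}(\Sigma)+\frac1n\sum_{i>m}\lambda_i(\Sigma)\Big).$$

Below, $\tilde X=S^{1/2}X$, $\tilde K=B^{1/2}K=\ker\tilde X^T$, and $\tilde U=B^{1/2}U(U^TBU)^{-1/2}$. If $v_i$ is an orthonormal eigenbasis of $B_K$, the vectors $\tilde v_i=B^{1/2}v_i/\sqrt{\mu_i}$ are an orthonormal basis of $\tilde K$. They diagonalize the compression of $S$ to $\tilde K$, with eigenvalues $1/\mu_i$.

**Proof of Theorem 2.** Let $\theta=\infty$. The columns of $\tilde X$ are standard Gaussian on $\tilde U^\perp$.

Suppose first that $\tilde U$ were uniform. By rotation invariance, its posterior would be uniform among the planes in $\tilde K$. Also $\tilde X$ would have a density, being rotation invariant with a nonsingular Wishart Gram matrix.

By Fact 1, the actual prior of $\tilde U$ has density proportional to $\det(\tilde U^TS\tilde U)^{-p/2}$. So $X$ still has a density, and the posterior is proportional to this same function on the planes in $\tilde K$.

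Apply Fact 1 again to $B^{1/2}:K\to\tilde K$, in dimension $p-n$. Relative to the uniform law on planes in $K$, the posterior density of $U$ is proportional to

$$\det(\tilde U^TS\tilde U)^{-n/2}=\det(U^TBU)^{n/2}.$$

This density is invariant under sign changes of the $v_i$. Hence $\mathbb E[\Pi_U\mid X]=\sum_i\pi_i\tilde v_i\tilde v_i^T$ for some $\pi_i\ge0$. Define

$$\Phi(x)=\log\int\det\big(Y^T\operatorname{diag}(e^{x_i})\,Y\big)^{n/2}\,dY,$$

where $Y$ is a uniform plane in $\mathbb R^{p-n}$. Differentiation gives $\partial_i\Phi(\log\mu)=n\pi_i/2$.

The function $\Phi$ is symmetric. By Cauchy–Binet the determinant is log-convex in $x$, so $\Phi$ is convex by Hölder's inequality. The partial derivatives of a symmetric convex function are ordered like its arguments. Thus $\pi_1\ge\pi_2\ge\cdots$.

By Ky Fan's principle, $\operatorname{tr}(\Pi_V\,\mathbb E[\Pi_U\mid X])$ is maximized when $\Pi_V=\sum_{i\le r}\tilde v_i\tilde v_i^T$, that is, when $V=\widehat V$.

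Finally, let $X'$ have independent $\mathcal N(0,B)$ columns. Then $\sqrt\beta X+\sqrt{1-\beta}X'$ follows the model of finite strength with the same $U$. So every estimator for that model can be simulated at $\theta=\infty$. ∎

**Proof of Theorem 3.** First let $\alpha>\alpha_c$. Put $\chi(a)=\alpha/f(a)-a$. This function is strictly concave, is positive on $[0,a_0]$, and has its maximum $x_0$ at $a_0$. Let $a(x)$ be the inverse of $\chi:(a_0,\infty)\to(-\infty,x_0)$.

*Step 1: at most $r$ eigenvalues lie below $x_0$.* Write $\tilde X=(I-\beta\Pi_U)^{1/2}Z$ with $Z$ standard Gaussian. Then $\tilde K\cap\tilde U^\perp\subset\ker Z^T$. For $0<x<x_0$, the unit vectors with $y^TSy\le x$ have squared Gaussian width at most

$$(x+a_0)\operatorname{tr}(S+a_0I)^{-1}=\big((x+a_0)f(a_0)+o(1)\big)p.$$

We have $(x+a_0)f(a_0)<\alpha$. By Fact 3 and interlacing, $1/\mu_{r+1}\ge x_0-o_P(1)$.

*Step 2: the spectral measure.* Consider the matrix-valued measure

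$$\rho_p=\sum_i\tilde U^T\tilde v_i\tilde v_i^T\tilde U\;\delta_{1/\mu_i}.$$

The first $r$ terms have total trace $r\,q(\widehat V)$. For $x<0$ put $A=(S-xI)^{-1}$. Then

$$\int\frac{d\rho_p(s)}{s-x}=\tilde U^TA^{1/2}QA^{1/2}\tilde U,$$

where $Q$ projects onto $\ker(A^{1/2}\tilde X)^T$.

Condition on $U$, and apply Fact 2 with $\Omega=A^{1/2}(I-\beta\Pi_U)A^{1/2}$. The limiting $\gamma$ solves $\gamma f(\gamma-x)=\alpha$, so $\gamma-x=a(x)=:a$. The transform equals

$$\tilde U^T\big(S+aI-\gamma\beta\tilde U\tilde U^T\big)^{-1}\tilde U+o_P(1).$$

Represent $U$ as the range of a Gaussian matrix. The law of large numbers gives

$$\tilde U^T(S+aI)^{-1}\tilde U\to\frac{f(0)-f(a)}{af(0)}I=\frac{f(a)\varphi(a)}aI.$$

By the Woodbury identity, the transform tends to $m(x)I$, where

$$m(x)=\frac{f(a)\varphi(a)}{a-\alpha\beta\varphi(a)}.$$

The supports are uniformly bounded. Hence $\rho_p\to\rho I$ weakly in probability, for a measure $\rho$ with Stieltjes transform $m$.

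The formula for $m$ continues meromorphically along $(-\infty,x_0)$ and is real there. By Stieltjes inversion, the restriction of $\rho$ to this interval consists of atoms at the poles of $m$.

*Step 3: the overlap.* If $\beta>\beta_c$, there is one pole, at $\chi(a_*)<x_0$. Its mass is

$$\frac{-\chi'(a_*)f(a_*)\varphi(a_*)}{1-\alpha\beta\varphi'(a_*)}=q_*(\alpha,\beta).$$

The limiting atom $q_*I$ has rank $r$, so at least $r$ eigenvalues approach it. By Step 1, these are exactly $1/\mu_1,\dots,1/\mu_r$. Therefore $q(\widehat V)\to q_*$.

If $\beta\le\beta_c$, there is no pole below $x_0$. As a function of $a$, the quantity $1/m=(a/\varphi(a)-\alpha\beta)/f(a)$ is nonnegative at $a_0$ and has positive derivative there. Also $x_0-x\asymp(a-a_0)^2$. Hence $m'(x)\to\infty$ and $(x_0-x)m(x)\to0$ as $x\uparrow x_0$.

So $x_0$ lies in the support of $\rho$ and is not an atom. Every neighborhood of $x_0$ then contains infinitely many support points, which forces $1/\mu_r\le x_0+o_P(1)$. Since $\rho((-\infty,x_0])=0$, we get $q(\widehat V)\to0$.

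*Step 4: all estimators.* For $\alpha>\alpha_c$, the upper bound follows from Theorem 2 and Step 3 with $\beta=1$. The optimal expected overlap is nondecreasing in $n$, because samples can be discarded. As $\alpha\downarrow\alpha_c$ with $\beta=1$, we have $a_*\to0$ and $q_*\to0$. So for $\alpha\le\alpha_c$ every estimator, including $\widehat V$, has vanishing overlap. ∎

**Proof of Theorem 4.** Let $\Sigma=(S+L^*)^{-1}$, $W=B-\Sigma$ and $\beta=\theta/(1+\theta)$. Then $W$ has rank $r$, and

$$\beta B^{1/2}\Pi_UB^{1/2}\preceq W\preceq B^{1/2}\Pi_UB^{1/2}.$$

For a unit vector $v\in\widehat V$, we have $\|(I-\Pi_U)B^{1/2}v\|^2\le v^T\Sigma v$ and $\|B^{1/2}v\|^2\ge\mu_r$. Since $\Sigma\preceq B$, Fact 4 gives

$$\|\Pi_{\widehat V}-\Pi_U\|_2^2\le c_1\lambda R_n/\mu_r. \tag{13}$$

Put $\delta=1-\beta+\tau_n$. As $R_n\ge1$, we may assume $\delta\le1/2$. We show that $\mu_r\gtrsim\lambda/\delta$ by constructing a test plane in $K$.

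Let $V_0=(B+\lambda I)^{-1}B^{1/2}\tilde U$ and $\Gamma=\tilde U^TB(B+\lambda I)^{-1}\tilde U$. Then $(1-\tau_n)I\preceq\Gamma\preceq I$, and

$$V_0^TWV_0\succeq\beta\Gamma^2\succeq I/8,\qquad V_0^T(\Sigma+\lambda I)V_0\preceq\Gamma-\beta\Gamma^2\preceq\delta I.$$

The span of the top $3n$ eigenvectors of $B$ meets $\ker W$ in dimension at least $2n$. So there is $H\in\mathbb R^{p\times2n}$ with $WH=0$, $H^T\Sigma H=I$ and $\|H\|_2^2\le1/\lambda$.

The matrix $Z=X^TH$ is $n\times2n$ standard Gaussian. By the standard bounds on Gaussian singular values, $\|Z^+\|_2=O(n^{-1/2})$ and $\|X^TV_0\|_2=O(\sqrt{n\delta})$ with the required probability.

Put $V_1=V_0-HZ^+X^TV_0$. Then

$$X^TV_1=0,\qquad \|V_1\|_2^2=O(\delta/\lambda),\qquad V_1^TBV_1\succeq V_1^TWV_1\succeq I/8.$$

By the min–max principle, $\mu_r\gtrsim\lambda/\delta$. Substituting in (13) completes the proof. ∎
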